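# A Square-Root Law for Unbiased and Stable Fixed-Point Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the dynamic range that a fixed-point adaptive filter needs in order to avoid both weight drift and bias. Consider $M$ taps on a delay line of $B$-bit samples, with noise that has zero mean given the input. We require a finite-state filter whose mean weight converges exactly to the true weight for every input that is not eventually periodic. The least possible headroom is $\Theta(\sqrt{MB})$ bits for large $M$ and $5\le B\le M$, and it is asymptotic to $\sqrt{2MB/\ln 2}$ bits when $\log M\ll B\ll M$. A prior bound on the unknown weights does not change these estimates. The asymptotic value is attained by a leakage-free variant of the least mean squares (LMS) algorithm, which is bounded for all quantized data and has essentially the operation count of LMS. The main tool shows that a quantized signal that passes a rank test is exciting at an explicit and asymptotically sharp level. The asymptotic law extends to any fixed number of channels, for nonperiodic inputs that pass the test infinitely often.**

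***Index Terms*—Adaptive algorithm, bias, drift, finite precision, leakage, persistence of excitation, word length.**

## I. INTRODUCTION

The weights of an LMS filter can drift to very large values when its input is not persistently exciting [2]. Leakage stops the drift but biases the estimates [3]. Nascimento and Sayed [1] asked whether both defects can be removed in fixed-point arithmetic at the cost of LMS. They answered with their circular-leaky algorithm and with a finite-precision analysis of the switching-$\sigma$ algorithm [4]. Both solutions need a prior bound on the unknown weights, and their unbiasedness is derived by averaging, which describes small step-sizes.

The purpose of this paper is to find what stability and *exact* unbiasedness require of any fixed-point filter. The starting point is an assumption in [1, App. A], namely that the data are already quantized. In a delay line, this assumption turns out to be a source of excitation. We establish three results.

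1) A $B$-bit signal that passes a rank test on a window of polynomial length excites all $M$ taps at an explicit level. For $\log M\ll B\ll M$, the level is $2^{-(1+o(1))\sqrt{2MB/\ln2}}$, and this is sharp. It gives the worst-case drift of LMS on inputs that pass the test regularly.
2) An algorithm that we call *rollback-LMS* is bounded for all quantized data. It is exactly unbiased, at a fixed step-size, whenever the test is passed infinitely often and the noise has zero mean given the input. For a single channel, this covers every input that is not eventually periodic.
3) In the regime of 1), no exactly unbiased finite-state filter needs asymptotically less headroom than rollback-LMS, even if it is given a bound on the weights.

**TABLE I.** Comparison of the algorithms.

| Algorithm | Drift | Bias | Prior bound on weights |
|---|---|---|---|
| Fixed-point LMS | possible | depends on rounding | not needed |
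| Leaky LMS | no | yes | not needed |
| Circular-leaky, switching-$\sigma$ [1] | no | none in the averaging limit | needed |
| Rollback-LMS | no | none, for admissible inputs | not needed |

It is known that quantized data limit drift. Meshulam's theorem on relaxed projections [5], [6], a relative of the perceptron cycling theorem [7], implies that LMS in exact arithmetic is bounded when the data take finitely many values. Such results cover all inputs, and in that generality no bound better than $2^{\Omega(MB)}$ is possible (Section III-B).

The closest work on excitation is by Borichev, Sodin, and Weiss [8]. Extending theorems of Szegő and Helson, they show that a finitely valued stationary process with summable squared prediction errors has periodic realizations. Theorem 1 below is a deterministic, finite-window counterpart, with sharp dependence on $M$ and $B$. Root-exponential rates also occur in sigma-delta quantization [9], [10] and in Littlewood-type problems [11]. Our proofs borrow from both areas, as indicated where the ideas are used.

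Section II gives the definitions, and Section III determines the excitation level. Sections IV and V treat bias and stability. The square-root law is proved in Section VI, and Section VII discusses design. Longer proofs are in the Appendices.

## II. MODELS AND ALGORITHM DEFINITIONS

Data are measured in units of the least significant bit. The input $u_k\in\mathbb Z^c$ has $c$ channels, with entries of magnitude at most $N=2^B$, where $B\ge2$. A transversal filter has $c=1$, and a real fractionally spaced equalizer with two samples per symbol has $c=2$. For an order $m\ge1$, the regressor is
$$x_k=\operatorname{col}\{u_k,\dots,u_{k-m}\}\in\mathbb Z^M,\qquad M=c(m+1).$$
The measurements $y(k)$ are integers of magnitude at most a given positive integer $V$. In statements about bias, and only there, we assume that
$$y(k)=x_k^Tw_*+v(k),\qquad \mathrm E[\,v(k)\mid\text{the whole input sequence}\,]=0. \tag{1}$$
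No stationarity or mixing is assumed.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms of a vector, or of the coefficients of a power series. The symbol $\log$ denotes the base-two logarithm.

*Rank Test:* Let $K$ be the least positive integer with
$$K>cm\log(2cKN+1), \tag{2}$$
and put $n=cK$. Then $M\le n=O(c^2m(B+\log M))$. Fix a prime $p$ with $2N<p<4N$, and let
$$X_t=\operatorname{col}\{u_t,\dots,u_{t+K-1}\}\in\mathbb Z^n .$$
An instant $s$ is *certified* if $X_s,\dots,X_{s+2n-1}$ have rank $n$ modulo $p$. They then also span $\mathbb R^n$.

An input is *admissible* if, with probability one, it is not eventually periodic and has infinitely many certified instants.

**Lemma 1 (Single Channel):** *If $c=1$, every input that is not eventually periodic is admissible.*

*Proof:* See Appendix A. ∎

*Finite-State Filters:* Such a filter has finitely many states and a fixed initial state. Its transition probabilities depend only on the present state and on $(x_k,y(k))$, and its estimate $w_k$ is a function of the state. Every fixed-point implementation with constant parameters is of this form.

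The *range* $G$ of the filter is the largest reachable value of $\|w_k\|$, and its *headroom* is $\log(G/V)$ bits. The filter is *exactly unbiased* if $\mathrm Ew_k\to w_*$ for all data that satisfy (1) with an admissible input.

*Rollback-LMS:* Choose a power of two $\mu\le1/(MN^2)$ and a block length $T\ge6n^2$. Starting from $w_0=0$, repeat the following steps.

1) Let $s$ be the present instant, and save $w_s$.
2) For $s\le k<s+T$, compute
$$w_{k+1}=w_k+\mu x_k\big\lfloor y(k)-x_k^Tw_k+d(k)\big\rfloor, \tag{3}$$
where the dither $d(k)$ is uniform on $\{0,\mu,\dots,1-\mu\}$.
3) If $s$ is not certified, restore the saved weights.
4) With probability $1/2$, skip one sample.

The dithers and coin tosses are independent of each other and of the data. The weights stay in $\mu\mathbb Z^M$, so the floor in (3) is the only rounding. The rounded error has the same conditional mean as the unrounded error.

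*Constants:* For $Q\ge1$, define
$$\Lambda(Q)=\Big(1+\sqrt{1-Q^{-2/m}}\Big)^m,\qquad \Gamma(Q)=Q^{c-1}\Lambda(Q^c).$$
We also set
$$H=4cn^2N,\qquad h=\frac{N}{\sqrt{8m}},\qquad \delta=\frac1{8n\sqrt M\,\Gamma(H)}.$$

## III. THE EXCITATION OF QUANTIZED INPUTS

### A. The Excitation Level

For real-valued signals, full rank says nothing about the size of the smallest singular value. For quantized signals in a delay line it says a great deal.

**Theorem 1 (Rank Implies Excitation):** *If $X_s,\dots,X_{s+2n-1}$ span $\mathbb R^n$, and in particular if $s$ is certified, then*
$$\sum_{k=s}^{s+6n^2-1}x_kx_k^T\ \ge\ \delta^2I. \tag{4}$$

*Proof:* See Appendix B. ∎

The idea is easiest to see for $c=1$. A signed sum of a few shifts of the input vanishes at $m$ consecutive instants and later takes a nonzero integer value. No linear predictor of order $m$ can anticipate that value, so the prediction error of the signed sum is at least one. The Levinson recursion converts this fact into (4).

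**Theorem 2 (Least Exciting Inputs):** *Assume $h\ge1$. There is a vector $w^\circ$ with*
$$\|w^\circ\|\ge\frac{\Gamma(h)}{2\sqrt M} \tag{5}$$
*such that $|x_k^Tw^\circ|\le1$ for all $k$ on each of the following inputs:*

*a) an admissible random input for which $x_k$ is a finite homogeneous Markov chain;*

*b) for any given $T\ge6n^2$, a deterministic input for which all multiples of $T$ are certified.*

*If instead $c=1$, $5\le B\le M$, and $M\ge49$, the same holds with (5) replaced by*
$$\|w^\circ\|\ge 2^{\sqrt{mB}/140}\big/\sqrt M. \tag{6}$$

*Proof:* See Appendix C. ∎

Under (5), the matrix in (4) has an eigenvalue at most $24n^2M/\Gamma(h)^2$. The excitation level is therefore $1/\Gamma(N)$, up to factors polynomial in $M$ and $B$ outside and inside the argument of $\Gamma$.

### B. Periodic Inputs

Periodic inputs can be far worse, even when their covariance matrix is nonsingular. Let $c=1$, let $M$ be an odd prime, and put $\zeta=e^{2\pi i/M}$.

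There are $N^{M-1}$ polynomials of degree at most $M-2$ with coefficients in $\{0,\dots,N-1\}$. Their values at $\zeta$ lie in a square of side $2MN$. Divide this square into $(N^{(M-1)/2}-1)^2$ equal cells. Two of the values share a cell, so the difference $U$ of the two polynomials satisfies
$$|U(\zeta)|\le6MN^{-(M-3)/2}.$$
By irreducibility of the cyclotomic polynomial, $U$ is nonzero at every primitive $M$th root of unity. If $U(1)=0$, add $1+z+\dots+z^{M-1}$ to $U$.

Repeat the coefficients of $U$ with period $M$. The resulting input has a positive-definite covariance matrix over one period. The vector with entries $w^\circ_j=\cos(2\pi j/M)/|U(\zeta)|$, $0\le j<M$, satisfies
$$|x_k^Tw^\circ|\le1\ \text{ for all }k,\qquad \|w^\circ\|\ge N^{(M-3)/2}/(6M). \tag{7}$$
Exact LMS converges to $Vw^\circ$ on the bounded data $Vx_k^Tw^\circ$. Its weights are affine in the measurements, so data with values $\pm V$ can drive them at least as far.

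### C. The Effect of One Block

The next lemma is a standard energy estimate. We include the proof because the constants are needed.

**Lemma 2 (Block Contraction):** *Let $0<\mu\le1/(MN^2)$ and*
$$w_{k+1}=w_k+\mu x_k\big(\hat y(k)-x_k^Tw_k\big),\qquad |\hat y(k)|\le Y.$$
*Then $\|w_k\|^2\le\|w_s\|^2+\mu TY^2$ for $s\le k\le s+T$. If, in addition, $\sum_{k=s}^{s+T-1}x_kx_k^T\ge\delta^2I$, then*
$$\|w_{s+T}\|^2\le(1-\gamma)\|w_s\|^2+2\mu TY^2,\qquad\gamma=\frac{\mu\delta^2}{2T^2}. \tag{8}$$

*Proof:* Put $a(k)=x_k^Tw_k$. Since $\mu\|x_k\|^2\le1$,
$$\|w_{k+1}\|^2\le\|w_k\|^2+\mu\big(\hat y(k)^2-a(k)^2\big), \tag{9}$$
which gives the first claim. Moreover,
$$x_k^Tw_s=a(k)-\sum_{j=s}^{k-1}\mu x_k^Tx_j\big(\hat y(j)-a(j)\big).$$
The coefficients $\mu x_k^Tx_j$ form a strictly triangular matrix of norm at most $T-1$. Taking norms over the block gives $\delta\|w_s\|\le T(\|a\|+Y\sqrt T)$. Hence $\|a\|^2\ge\delta^2\|w_s\|^2/(2T^2)-TY^2$. Summing (9) now yields (8). ∎

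## IV. STOCHASTIC PERFORMANCE ANALYSIS

The decision to keep a block depends only on the input. This is why it introduces no bias.

**Theorem 3 (Unbiasedness of Rollback-LMS):** *Under (1), if the input has infinitely many certified instants with probability one, then $\mathrm Ew_k\to w_*$.*

*Proof:* Condition on the input and on the coin tosses of step 4). Let $z_k$ be the conditional mean of $w_*-w_k$. By (1) and the choice of dither,
$$z_{k+1}=(I-\mu x_kx_k^T)z_k$$
inside each block. A rollback restores $z_s$, and a skipped sample changes nothing. Theorem 1 and Lemma 2 with $Y=0$ give
$$\|z_k\|^2\le(1-\gamma)^{C_k}\|w_*\|^2,$$
where $C_k$ counts the completed blocks that began at certified instants. By dominated convergence, it suffices to show that $C_k\to\infty$ almost surely.

Fix an input with infinitely many certified instants. The block starts form a renewal process with steps $T$ and $T+1$. By the renewal theorem, from any block start, every sufficiently distant instant is hit with probability at least $1/(T+1)$.

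Let $\mathcal E_i$ be the event that no block after the $i$th begins at a certified instant. Given any finite number of tosses, $\mathcal E_i$ has conditional probability at most $1-1/(T+1)$. Lévy's zero-one law then gives $\mathrm P(\mathcal E_i)=0$ for every $i$. ∎

## V. DETERMINISTIC PERFORMANCE ANALYSIS: STABILITY

The bounds in this section do not use (1). They hold even when the data depend on earlier weights.

**Theorem 4 (Stability of Rollback-LMS):** *For all quantized data and all values of the dithers and tosses,*
$$\|w_k\|\le6T^{3/2}V/\delta\qquad\text{for all }k.$$
*In particular, rollback-LMS is a finite-state filter.*

*Proof:* Recursion (3) has the form in Lemma 2 with $Y=2V$. Put $R^2=2\mu TY^2/\gamma=16T^3V^2/\delta^2$. By Theorem 1 and (8), a block that is kept maps the ball of radius $R$ into itself. Any other block is undone. Inside a block, $\|w_k\|^2\le R^2+\mu TY^2\le2R^2$. The weights lie on a grid, and the test needs only finitely many stored samples. ∎

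The same estimate measures the drift of ordinary LMS. As in [1], we collect its finite-precision errors in an additive term:
$$w_{k+1}=w_k+\mu x_k\big(y(k)-x_k^Tw_k\big)+\xi_k,\qquad\|\xi_k\|\le\varepsilon. \tag{10}$$

**Theorem 5 (Worst-Case Drift of LMS):** *Let $0<\mu\le1/(MN^2)$ and $T\ge6n^2$. Suppose that each interval $[jT,(j+1)T-6n^2]$, $j\ge0$, contains a certified instant. Then (10) satisfies*
$$\sup_k\|w_k\|\le2R,\qquad R=\max\Big\{\|w_0\|,\ \frac{4T^{3/2}V}{\delta},\ \frac{6T^3\varepsilon}{\mu\delta^2}\Big\}.$$
*Conversely, let $h\ge1$, $\varepsilon=0$, and $w_0=0$. The supremum of $\|w_k\|$ over all $k$ and all such data is at least $V\Gamma(h)/(2\sqrt M)$.*

*Proof:* The matrices $I-\mu x_kx_k^T$ are nonexpansive, so the $\xi_k$ move the weights by at most $T\varepsilon$ within a block. If $\|w_{jT}\|\le R$, Theorem 1 and (8) give
$$\|w_{(j+1)T}\|\le R\sqrt{1-3\gamma/4}+T\varepsilon\le R.$$
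Inside the block, $\|w_k\|\le R+V\sqrt{\mu T}+T\varepsilon\le2R$.

For the converse, use the input of Theorem 2b) and the measurements $Vx_k^Tw^\circ$. Applying (8) with $Y=0$ to $w_k-Vw^\circ$ shows that $w_k\to Vw^\circ$. Each $w_k$ is affine in the measurements, so some measurements with values $\pm V$ make its norm at least as large. ∎

## VI. THE LEAST RANGE OF AN UNBIASED FILTER

Fix $0<\rho\le\infty$. Let $G_*$ be the infimum of the ranges of all finite-state filters that are exactly unbiased whenever $\|w_*\|\le\rho$. The filters may depend on $\rho$, and their complexity is unrestricted.

One might expect a small $\rho$ to permit a small range. The next lemma shows that it does not. It uses the fact that finite automata produce rational functions of the input probabilities, as in [12].

**Lemma 3 (Continuation of Unbiasedness):** *Let $x_k$ be a finite homogeneous Markov chain with $|x_k^Tw^\circ|\le1$ for all $k$. Suppose that, on this input, a finite-state filter satisfies $\mathrm Ew_k\to w_*$ whenever (1) holds and $\|w_*\|\le\rho$. Then its range is at least $V\|w^\circ\|$.*

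*Proof:* For $|\theta|<1$, let the $y(k)$ be independent given the input, with
$$\mathrm P\big(y(k)=\pm V\mid\text{input}\big)=\tfrac12\big(1\pm\theta x_k^Tw^\circ\big).$$
Then (1) holds with $w_*=\theta Vw^\circ$.

The regressor and the filter state together form a finite Markov chain. Its transition probabilities are affine in $\theta$, and the set of positive ones is the same for all $|\theta|<1$. The recurrent classes are therefore fixed. Their stationary distributions and absorption probabilities solve linear systems that are nonsingular for all $|\theta|<1$. It follows that
$$f(\theta)=\lim_{k\to\infty}\frac1k\sum_{j<k}\mathrm Ew_j$$
exists and is a rational function on $(-1,1)$.

By hypothesis, $f(\theta)=\theta Vw^\circ$ near zero, and hence on all of $(-1,1)$. The range is at least $\|f(\theta)\|$. Let $\theta\to1$. ∎

The measurements in this proof are ordinary ones. They arise by adding independent uniform noise on $[-V,V]$ to $x_k^Tw_*$ and quantizing to one bit.

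**Theorem 6 (Square-Root Law):** *If $h\ge1$, then for every $\rho>0$,*
$$\frac{\Gamma(h)}{2\sqrt M}\ \le\ \frac{G_*}V\ \le\ 48\,n\sqrt M\,(6n^2)^{3/2}\,\Gamma(H). \tag{11}$$
*Let $c$ be fixed, and let $M\to\infty$ with $B/\log M\to\infty$ and $B\le M$. Then*
$$\log\frac{G_*}V=(1+o(1))\Big[(c-1)B+m\log\Big(1+\sqrt{1-4^{-cB/m}}\Big)\Big]. \tag{12}$$
*If also $B=o(M)$, then*
$$\log\frac{G_*}V=(1+o(1))\sqrt{\frac{2MB}{\ln2}}. \tag{13}$$
*Rollback-LMS attains (12) and (13) for any $T\ge6n^2$ that is polynomially bounded in $n$.*

*Proof:* The lower bound in (11) follows from Theorem 2a) and Lemma 3. The upper bound follows from Theorems 3 and 4 with $T=6n^2$.

The bracket in (12) is $\Phi(B)=\log\Gamma(2^B)$. This function is increasing and concave, with $\Phi(0)=0$. Hence, for $0\le\Delta\le B$,
$$(1-\Delta/B)\Phi(B)\le\Phi(B-\Delta)\le\Phi(B+\Delta)\le(1+\Delta/B)\Phi(B).$$
In the stated regime, $\log H$ and $\log h$ are both $B+O(\log M)$. The remaining factors in (11), and any polynomial in $n$, contribute $O(\log M)$ bits. Finally, $\Phi(B)\ge C\sqrt{MB}$ for some $C>0$ depending only on $c$. This proves (12).

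For $B=o(M)$, expansion gives $\Phi(B)=(1+o(1))\sqrt{2cmB/\ln2}$, which is (13). ∎

For one channel, the order $\sqrt{MB}$ persists when the data word length is fixed.

**Theorem 7 (Short Data Words):** *Let $c=1$, $5\le B\le M$, and $M\ge49$. For every $\rho>0$,*
$$\frac{\sqrt{mB}}{140}-\frac{\log M}2\ \le\ \log\frac{G_*}V\ \le\ 5\sqrt{m(B+3)}+B+3+\frac{\log M}2.$$
*Thus the least headroom is $\Theta(\sqrt{MB})$ for large $M$, uniformly in $5\le B\le M$.*

*Proof:* The lower bound follows from (6) and Lemma 3. The upper bound is proved in Appendix D, using a filter that is not efficient. ∎

Two consequences deserve mention.

1) A fixed-point implementation of circular-leaky or switching-$\sigma$ whose range is below these bounds is biased for some admissible input and some arbitrarily small $w_*$. This is consistent with the averaging analysis in [1], since the bias may be extremely small.
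2) Periodic inputs cannot be included at this price. By (7) and Lemma 3, for $c=1$ and odd prime $M$, unbiasedness on periodic inputs with positive-definite covariance requires at least $B(M-3)/2-\log(6M)$ bits.

## VII. FILTER DESIGN

The parameters of rollback-LMS depend only on $c$, $m$, and $B$. The weight registers need $\log(1/\mu)$ fractional bits and the range given in Theorem 4.

Recursion (3) uses the multiplications and additions of LMS, on these longer words, plus one dither addition. Each block also needs a copy of the weights and one Gaussian elimination modulo $p$. The elimination takes $O(n^3)$ operations and $O(n^2)$ short words of storage. With $T=6n^3$, the overhead averages $O(1)$ operations per sample.

Rollbacks are rare on noisy inputs. Suppose that $c=1$ and that, given the past, no sample value has probability above $1/4$. By Lemma 4 in Appendix A, each of the $2n$ test vectors raises the rank with conditional probability at least $3/4$, until the rank is full. Hoeffding's inequality then bounds the probability of a rollback by $e^{-n/4}$ per block. Apart from these events and the skipped samples, the algorithm is LMS with a dithered error.

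As an example, take $c=1$, $M=1024$, and $B=16$, so that $n\le2^{15}$. By (11), the least headroom lies between 150 and 410 bits. For $M=1021$, including periodic inputs with positive-definite covariance raises the requirement above 8000 bits.

## VIII. CONCLUDING REMARKS

A fixed-point filter can be stable and exactly unbiased on admissible inputs without leakage or prior knowledge. The price is headroom, and Theorems 6 and 7 determine it. The price is high, and a prior bound does not lower its leading term. This explains why designs with short registers must accept some bias on worst-case inputs.

The results have limits. The lower bounds concern exact unbiasedness and finitely many states, and they do not say how large the bias of a shorter filter must be. Convergence on the least exciting inputs can be very slow. For $c=1$ and $B\ll\log M$, the headroom proved for rollback-LMS is $O(\sqrt{M\log M})$, and we do not know whether an efficient filter attains the order in Theorem 7.

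## APPENDIX A: PROPERTIES OF THE RANK TEST

*Proof of Lemma 1:* Suppose that no instant $s\ge s_0$ is certified. For each such $s$, there is a nonzero $a\in\mathbb F_p^K$ with $\sum_ja_ju_{t+j}=0$ for $s\le t<s+2K$. Solve this relation for its last nonzero term. It shows that, modulo $p$, the samples $u_s,\dots,u_{s+2K-1}$ begin a sequence $f^{(s)}$ that obeys a linear recurrence of order less than $K$.

The difference $f^{(s)}-f^{(s+1)}$ obeys a recurrence of order at most $2K-2$, and it vanishes at the $2K-1$ instants starting from $s+1$. It therefore vanishes from $s+1$ on. By induction, $u_t\equiv f^{(s_0)}_t$ for all $t\ge s_0$. A linear recurrent sequence over $\mathbb F_p$ is eventually periodic. Since $p>2N$, so is $u$. ∎

The next lemma uses the shift argument from online input design [13].

**Lemma 4 (Raising the Rank):** *Work modulo $p$, and let $t\ge s$. Suppose that the span $\mathcal S$ of $X_s,\dots,X_{t-1}$ is a proper subspace. Given all earlier samples, the values of $u_{t+K-1}$ for which $X_t\in\mathcal S$ lie in a proper affine subspace of $\mathbb F_p^c$.*

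*Proof:* These values form an affine set, possibly empty. Suppose that it is all of $\mathbb F_p^c$. Then every $a=\operatorname{col}\{a_0,\dots,a_{K-1}\}$ that annihilates $\mathcal S$ has $a_{K-1}=0$ and also annihilates $X_t$.

The shifted vector $a'=\operatorname{col}\{0,a_0,\dots,a_{K-2}\}$ satisfies $a'^TX_j=a^TX_{j+1}=0$ for $s\le j<t$. So $a'$ annihilates $\mathcal S$ as well, and $a_{K-2}=0$. Repeating the argument gives $a=0$. This is impossible, because $\mathcal S$ is proper. ∎

## APPENDIX B: PROOF OF THEOREM 1

We use two standard facts about the Levinson recursion [14, Ch. 1]. For $\kappa_1,\dots,\kappa_m\in(-1,1)$, set
$$A_0=1,\qquad A_j(z)=A_{j-1}(z)+\kappa_jz^jA_{j-1}(1/z).$$

- **(L1)** Let $D\ne0$ be a real power series with $\|D\|<\infty$. For suitable $\kappa_j$, the monic polynomials $z^jA_j(1/z)$, $0\le j\le m$, are orthogonal under the inner product $\langle WD,W'D\rangle$. Their squared norms are $\|A_jD\|^2=\|D\|^2\prod_{i\le j}(1-\kappa_i^2)$.
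- **(L2)** For any $\kappa_j$, the polynomial $A_m$ has no zeros in $|z|\le1$, and $\|1/A_m\|^2=\prod_j(1-\kappa_j^2)^{-1}$.

The following lemma optimizes a bound of the type due to Cybenko [15].

**Lemma 5 (Prediction Bound):** *If $|D(0)|\ge1$ and $\|D\|\le Q$, then every real polynomial $W$ of degree at most $m$ satisfies*
$$\|W\|\le\sqrt{m+1}\,\Lambda(Q)\,\|WD\|.$$

*Proof:* Use (L1). Since $A_j(0)=1$, we have $\|A_jD\|\ge|D(0)|\ge1$. The numbers $b_i=-\frac12\ln(1-\kappa_i^2)$ therefore have sum at most $\ln Q$. The function $b\mapsto\ln(1+\sqrt{1-e^{-2b}})$ is increasing and concave, so Jensen's inequality gives
$$\|A_j\|_1\le\prod_{i=1}^m(1+|\kappa_i|)\le\Lambda(Q).$$
Write $W=\sum_j\alpha_jz^jA_j(1/z)$. Then $\|WD\|^2\ge\sum_j\alpha_j^2$, whereas $\|W\|\le\Lambda(Q)\sum_j|\alpha_j|$. The claim follows from the Cauchy–Schwarz inequality. ∎

To prove the theorem, take $s=0$. Choose $t_1,\dots,t_n<2n$ such that the $X_{t_i}$ are linearly independent. For $a\in\mathbb R^n$, define the vector power series
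$$D_a(z)=\sum_{j\ge0}\Big(\sum_{i=1}^na_iu_{t_i+j}\Big)z^j.$$
The first $K$ coefficients of $D_a$ determine $a$.

*Step 1: Signed sums that begin with zeros.* We use the pigeonhole argument of Siegel's lemma. For $a\in\{0,1\}^n$, the first $m$ coefficients of $D_a$ take at most $(2nN+1)^{cm}$ values. By (2), this number is less than $2^K$. Hence more than $2^{n-K}$ vectors $a$ share these coefficients.

Let $\mathcal A\subset\{0,\pm1\}^n$ be the set of their differences, and let $\mathcal V$ be its span. An affine space of dimension $d$ contains at most $2^d$ points of the cube. Thus $\dim\mathcal V>(c-1)K$.

Let $\mathcal V_j$ consist of those $a\in\mathcal V$ for which $z^j$ divides $D_a$. Then $\mathcal V_0=\mathcal V$, $\mathcal V_K=0$, and each quotient $\mathcal V_j/\mathcal V_{j+1}$ has dimension at most $c$. For some $j<K$, that dimension must equal $c$. So there are $a^1,\dots,a^c\in\mathcal V$ for which $\det[D_{a^1},\dots,D_{a^c}]$ has a nonzero coefficient at $z^{cj}$. By multilinearity, they can be chosen in $\mathcal A$.

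Denote the resulting $c\times c$ matrix by $\mathbf D(z)$. Its entries are divisible by $z^m$ and have integer coefficients of magnitude at most $nN$. Its determinant $\Delta(z)$ vanishes at zero to some order $\nu<n$.

*Step 2: Applying a weight vector.* Let $w=\operatorname{col}\{w^0,\dots,w^m\}$ with $w^j\in\mathbb R^c$, and put
$$\sigma^2=\sum_{k=0}^{6n^2-1}(x_k^Tw)^2 .$$
Define the row vectors $W(z)=\sum_j(w^j)^Tz^j$ and $F=W\mathbf D$.

The coefficient of $z^j$ in the entry $F_l$ is zero for $j<m$. For $j\ge m$, it equals $\sum_ia^l_ix_{t_i+j}^Tw$. The first $5n^2$ coefficients therefore have Euclidean norm at most $n\sigma$. Every coefficient has magnitude at most $nN\sqrt M\|w\|$.

Let $r=2^{-1/n}$, so that $1/(1-r)\le2n$. For any series $f$, write $\hat f(z)=f(rz)$. Then
$$\|\hat F_l\|\le n\sigma+\tfrac12H\sqrt M\,2^{-5n}\|w\|. \tag{14}$$

*Step 3: Inverting the filter.* Each entry of $\hat{\mathbf D}$ has $\ell_1$ norm at most $2n^2N=H/(2c)$. Hence $\|\hat\Delta\|_1\le H^c/2$. Since $W\Delta=F\operatorname{adj}\mathbf D$ and $c!\le c^{c-1}$, we also have
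$$\|\hat W_i\hat\Delta\|\le H^{c-1}\max_l\|\hat F_l\|.$$
The series $\hat\Delta(z)/(rz)^\nu$ has a nonzero integer constant term and norm at most $H^c$. Apply Lemma 5 to this series and to each $\hat W_i$. Using $\|W_i\|\le r^{-m}\|\hat W_i\|$ and $r^{-m-\nu}\le4$, we obtain
$$\|w\|\le4\sqrt M\,\Gamma(H)\max_l\|\hat F_l\|.$$
Together with (14), this gives
$$\|w\|\le4n\sqrt M\,\Gamma(H)\,\sigma+2MH\Gamma(H)\,2^{-5n}\|w\|. \tag{15}$$

Put $\lambda=\log(2nN+1)$. We have $4M\le2^\lambda$, $H\le2^{3\lambda}$, and $\Lambda\le2^m$. By (2),
$$4MH\Gamma(H)\le2^{\lambda+3c\lambda+m}\le2^{5n}.$$
The last term of (15) is thus at most $\|w\|/2$. Hence $\delta\|w\|\le\sigma$, which is (4). ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $b=N/2$ and $g=\operatorname{col}\{1,b,\dots,b^{c-1}\}$. Suppose that a real series $D=\sum_jD_jz^j$ and a real polynomial $W=\sum_{j\le m}W_jz^j$ satisfy
$$D_0=1,\qquad\|D\|_1\le b^c,\qquad\|WD\|_1\le1. \tag{16}$$
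Set $w^\circ=\operatorname{col}\{W_0g,\dots,W_mg\}$. We first construct the inputs from such a pair, and then exhibit two pairs.

*The inputs.* We use a noise-shaping loop that starts from rest. Given $q_j\in[-1,1]$ for $j<k$, let $\tau_k=\sum_{j\ge1}D_jq_{k-j}$. Both $\lfloor\tau_k\rfloor$ and $\lfloor\tau_k\rfloor+1$ have magnitude at most $b^c$. Using signed base-$b$ digits, write them as $g^Tu$ and $g^Tu'$, where the entries of $u$ and $u'$ are integers of magnitude at most $b$.

With $e_i$ the standard basis vectors, the *candidates* for $u_k$ are
$$u,\qquad u',\qquad u+be_i-e_{i+1}\quad(1\le i<c).$$
Their entries have magnitude at most $N$. They are affinely independent modulo $p$, because the vectors $be_i-e_{i+1}$ are independent and annihilated by $g$, while $g^T(u'-u)=1$.

Choose any candidate as $u_k$, and set $q_k=g^Tu_k-\tau_k\in[-1,1]$. The sequence $g^Tu_k$ is then $q$ filtered by $D$. Hence $x_k^Tw^\circ$ is $q$ filtered by $WD$, and $|x_k^Tw^\circ|\le1$ in every run of the loop.

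By Lemma 4, some candidate raises the rank whenever it is not yet full. Any prescribed instant can therefore be certified by $n$ consecutive choices. This proves b).

For a), consider the finite set of regressors that occur in some run, including the initial zero vector. For each of them, fix one run that produces it, together with the candidates that this run offers next. Choosing uniformly among these candidates defines a Markov chain on the set.

Given the samples before $s$, the instant $s$ is certified with probability at least $(c+1)^{-n}$. Thus infinitely many instants are certified almost surely. Each individual input sequence has probability zero, and only countably many sequences are eventually periodic. The input is therefore admissible.

*A pair that gives (5).* Put $Q=h^c$, and take all $\kappa_j=\sqrt{1-Q^{-2/m}}$. Then $A_m$ has nonnegative coefficients and $A_m(1)=\Lambda(Q)$. By (L2), $\|1/A_m\|=Q$.

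Let $r=2^{-1/m}$, $W(z)=A_m(rz)$, and $D=1/W$. The Cauchy–Schwarz inequality gives
$$\|D\|_1\le Q/\sqrt{1-r^2}\le Q\sqrt{2m}\le b^c,$$
so (16) holds. Since $W(1)\ge\Lambda(Q)/2$,
$$\|w^\circ\|\ge b^{c-1}W(1)/\sqrt{m+1}\ge\Gamma(h)/(2\sqrt M).$$

*A pair that gives (6).* We use filters with quadratically spaced taps, following Güntürk [9]. For an integer $\ell\ge1$, put $t_i=1+i^2$ for $0\le i<\ell$, and define
$$P(z)=1-\sum_i\lambda_iz^{t_i},\qquad\lambda_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$
Let $\Pi=\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi$. Then $|\lambda_0|\le\Pi$. For $i\ge1$,
$$\prod_{1\le j<\ell,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,((\ell-1)!)^2}{(\ell-1-i)!\,(\ell-1+i)!}\le2,$$
and so $|\lambda_i|\le2\Pi/(1+i^2)$. Summing gives $\|P\|_1\le1+\cosh\pi<16$.

The number $P(e^{\mathrm i\omega})$ is the error at $t=0$ in interpolating $e^{\mathrm i\omega t}$ at the nodes $t_i$. The divided-difference form of this error gives
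$$|P(e^{\mathrm i\omega})|\le\frac{|\omega|^\ell}{\ell!}\prod_it_i\le(\ell|\omega|)^\ell .$$

Let $S(z)=(1+z+\dots+z^{48\ell-1})^\ell$. For $|\omega|\le\pi$, we have $|S(e^{\mathrm i\omega})|\le(\pi/|\omega|)^\ell$. The product $SP$ has at most $49\ell^2$ coefficients, so $\|SP\|_1\le7\ell(\pi\ell)^\ell$. Consequently,
$$S(1)/\|SP\|_1\ge15^\ell/(7\ell)\ge2^\ell .$$

Now choose
$$J=\min\Big\{\Big\lfloor\frac{B-1}4\Big\rfloor,\Big\lfloor\frac m{48}\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\sqrt{\frac m{48J}}\Big\rfloor .$$
The hypotheses give $J\ge B/96$ and $\ell\ge1$. The pair $D=P^J$, $W=(S/\|SP\|_1)^J$ satisfies (16), and $\deg W\le48\ell^2J\le m$. Finally, $W(1)\ge2^{\ell J}$ and $\ell J\ge\frac12\sqrt{mJ/48}\ge\sqrt{mB}/140$. This proves (6). ∎

## APPENDIX D: THE UPPER BOUND IN THEOREM 7

Let $c=1$, and suppose that $u$ is not eventually periodic. We first show that
$$\sup_k|x_k^Tw|\le1\quad\text{implies}\quad\|w\|\le\chi:=8N\exp\big(4\sqrt{m\ln(8N)}\big). \tag{17}$$
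The argument adapts the tangent-contour method of [11].

There are instants $k,k'\ge m$ that are preceded by the same $m$ samples and have $u_k\ne u_{k'}$. Otherwise, the last $m$ samples would always determine the next one, and $u$ would be eventually periodic. Put
$$D(z)=\sum_{j\ge0}(u_{k+j}-u_{k'+j})z^j,$$
and let $W$ be the polynomial with coefficient vector $w$. The coefficients of $WD$ are $x_{k+j}^Tw-x_{k'+j}^Tw$. Hence $|D(0)|\ge1$, and both $|D(z)|$ and $|W(z)D(z)|$ are at most $2N/(1-|z|)$ in the unit disk.

Let $\psi(z)=z/(2-z)$. For $|z|<1$,
$$|1-\psi|^2\le\frac{8(1-\operatorname{Re}z)}{|2-z|^2}=2(1-|\psi|^2)\le4(1-|\psi|).$$
Fix $\omega$ with $|\omega|=1$, and set $F=(1-\psi)^2D(\omega\psi)/(8N)$. This function is analytic in the disk, and
$$|F|\le1,\qquad|F\cdot W(\omega\psi)|\le1,\qquad|F(0)|\ge1/(8N).$$
Thus $\ln^+|W(\omega\psi)|\le-\ln|F|$. By Jensen's formula, the mean of the left side over any circle of radius less than one, centered at zero, is at most $\ln(8N)$.

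The left side is nonnegative and subharmonic. Its value at $t\in(0,1)$ is therefore at most $\frac{1+t}{1-t}\ln(8N)$, by the Poisson inequality. Take $t=2/(2+\epsilon)$, for which $\psi(t)=1/(1+\epsilon)$. Since $\omega$ is arbitrary,
$$|W(z)|\le(8N)^{1+4/\epsilon}\qquad\text{for }|z|=1/(1+\epsilon).$$
Parseval's identity gives $\|w\|\le(1+\epsilon)^m(8N)^{1+4/\epsilon}$. The choice $\epsilon=2\sqrt{\ln(8N)/m}$ yields (17).

Now consider a filter that stores, for each regressor value $x$, the measurement $y_x$ at its first occurrence. It outputs zero until the constraints $|x^Tw|\le1$, taken over the stored $x$, imply $\|w\|\le\chi$. There are finitely many regressor values, so (17) shows that this happens in finite time.

From then on, linear programming duality provides representations
$$e_i=\sum_x\alpha_{ix}x,\qquad\sum_x|\alpha_{ix}|\le\chi,$$
with coefficients that depend only on the set of stored regressors. The filter outputs $\sum_x\alpha_{ix}y_x$ as its $i$th weight.

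This filter is finite-state, and its range is at most $\sqrt M\chi V$. By (1), its conditional mean given the input is eventually equal to $w_*$. Dominated convergence shows that it is exactly unbiased. Taking logarithms, and using $4/\sqrt{\ln2}<5$, completes the proof. ∎
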